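# Greedy k-means++ under Approximation Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm for the $k$-means problem is usually started from centers chosen by $k$-means++. Agarwal, Jaiswal and Pal [AJP13] show that these centers give a constant approximation with probability $\Omega(1/k)$ when the data is approximation stable and the optimal clusters are large. So $O(k)$ restarts suffice on such data. However, the default seeding in scikit-learn is *greedy* $k$-means++, which samples $\ell$ candidates for each center and keeps the best one. We ask what stability guarantees for this algorithm. We show that the worst-case success probability of greedy $k$-means++ followed by Lloyd's algorithm is $\exp(-\Theta(\ell^3\log^3k/\rho))$, where $\rho$ measures the amount of stability and $2\le\ell\le e^{\sqrt{\ln k}}$. For constant $\rho$, already two candidates make a superpolynomial number of restarts necessary, and a quasi-polynomial number is enough. Without a Lloyd iteration, the success probability can be as small as $e^{-\sqrt k}$ however stable the data is. Our construction also closes the gap in the bounds of Grunau et al. [GÖRT23] for the same range of $\ell$: the approximation ratio of greedy $k$-means++ is $\Theta(\ell^3\log^3k)$.

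## 1 Introduction

We consider the $k$-means problem:

> Given a multiset $\mathcal X$ of $n$ points in $\mathbb R^d$ and an integer $k\ge2$, find a set $C$ of $k$ centers that minimizes $\sum_{x\in\mathcal X}D^2(x,C)$, where $D(x,C)$ is the Euclidean distance from $x$ to the nearest center.

We call $D^2(x,C)$ the *cost* of $x$ and write $\mathrm{OPT}$ for the smallest total cost. A *Lloyd iteration* assigns each point to its nearest center and moves each center to the centroid of its points. A center with no points stays where it is. The *gain* of a point is the decrease in total cost if it is added to the current centers. Arthur and Vassilvitskii [AV07] suggested the following way to choose the initial centers.

> (**GreedyAlg**) The first center is a uniformly random point of $\mathcal X$. To obtain each of the other $k-1$ centers, draw $\ell$ independent candidates from $\mathcal X$ with probability proportional to their cost, and keep a candidate of largest gain.

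The case $\ell=1$ is $k$-means++, and scikit-learn uses $\ell=2+\lfloor\ln k\rfloor$. Some authors choose the first center as the best of $\ell$ uniform candidates. Our proofs cover both conventions.

**Previous work** The expected approximation ratio of $k$-means++ is $\Theta(\log k)$ [AV07], and Reddy [Red26] has determined it exactly. On general data, a constant ratio can be exponentially unlikely [BR11]. Jaiswal and Garg [JG12] show that it has probability $\Omega(1/k)$ under the separation condition of Ostrovsky et al. [ORSS06]. Agarwal, Jaiswal and Pal [AJP13] obtain the same probability under the approximation stability condition of Balcan, Blum and Gupta [BBG09], provided that the optimal clusters are large.

For **GreedyAlg**, Bhattacharya et al. [BERS20] prove a lower bound of $\Omega(\ell\log k)$ on the expected ratio. Grunau, Özüdoğru, Rozhoň and Tětek [GÖRT23] prove an upper bound of $O(\ell^3\log^3k)$ and a lower bound of $\Omega(\ell^3\log^3k/\log^2(\ell\log k))$. Chen et al. [CIM+25] show that the greedy rule outperforms $k$-means++ on certain well-separated instances with exponentially decaying tails. These results do not determine how often the algorithm succeeds on data with a fixed amount of stability, and we know of no work on that question.

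**Our results** We use the following form of stability. Throughout, $\epsilon n$ is a positive integer.

**Definition 1 ($(1+\alpha,\epsilon)$-approximation stability [BBG09]).** *A dataset is $(1+\alpha,\epsilon)$-approximation stable if every partition into $k$ clusters of cost at most $(1+\alpha)\mathrm{OPT}$ can be turned into the optimal partition by reassigning fewer than $\epsilon n$ points.*

If every optimal cluster has at least $s\ge2\epsilon n$ points, the relevant parameter is
$$\rho=\frac{\alpha s}{\epsilon n}.$$
The size conditions of [AJP13] are $s\ge60\epsilon n/\alpha^2$ for $\alpha\le1$ and $s\ge70\epsilon n$ for $\alpha>1$. Both give $\rho\ge60$. An optimal cluster is *covered* once one of its points has been chosen as a center.

**Theorem 1 (Main Theorem).** *Let $\mathcal X$ be $(1+\alpha,\epsilon)$-approximation stable, with optimal clusters of size at least $s\ge2\epsilon n$, and suppose that $\rho\ge50$. With probability at least $\exp(-O(\ell^3\log^3k/\rho))$, **GreedyAlg** covers every optimal cluster and one Lloyd iteration then gives a $49/9$-approximation.*

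**Negative results** The exponent is optimal up to a constant factor, and further Lloyd iterations do not improve it. Below, $c>0$ is an absolute constant, $k$ is sufficiently large, and $2\le\ell\le e^{\sqrt{\ln k}}$.

**Theorem 2 (Main Theorem, tightness).** *For every integer $\rho$ with $60\le\rho\le\ell^3\ln^3k$, there are an $\epsilon$ and a $(2,\epsilon)$-approximation stable dataset with optimal clusters of size at least $\rho\epsilon n$ such that, with probability at least $1-\exp(-c\,\ell^3\ln^3k/\rho)$:*

- ***GreedyAlg** leaves an optimal cluster uncovered, and*
- *the cost is at least $\rho\cdot\mathrm{OPT}$, both before and after any number of Lloyd iterations.*

Under the conditions of [AJP13], the worst-case number of restarts is therefore $\exp(\Theta(\log^3k))$ for two candidates. For scikit-learn's choice of $\ell$ it is $\exp(\Theta(\log^6k))$. Taking $\rho=\lfloor\ell^3\ln^3k\rfloor$ and using the upper bound of [GÖRT23] gives the following.

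**Corollary 1.** *For $2\le\ell\le e^{\sqrt{\ln k}}$, the worst-case expected approximation ratio of **GreedyAlg** is $\Theta(\ell^3\log^3k)$, with or without Lloyd iterations.*

The Lloyd iteration in Theorem 1 cannot be omitted, whatever the value of $\rho$.

**Theorem 3.** *For every $\rho$, there are an $\epsilon$ and a $(2,\epsilon)$-approximation stable dataset with optimal clusters of size at least $\rho\epsilon n$ on which the centers chosen by **GreedyAlg** give a $(c\,\ell^2\ln^2k)$-approximation with probability at most $e^{-\sqrt k}$.*

These are worst-case statements. Our datasets have high dimension and a very large spread.

**Techniques** For Theorem 1 we study a restricted process that only draws good candidates, and then change measure. The main estimate adapts the neighborhood argument by which [GÖRT23] count the candidates drawn from one cluster. We prove it in full, since their bound concerns the unrestricted process.

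Our construction also builds on theirs. It has phases at decreasing scales, in which decoys prevent the algorithm from choosing a good center. It ends with the simplex trap of [BERS20]. There are two new ingredients. First, the decoys are graded, so that the algorithm accepts more points as a phase goes on, much like the threshold rule in Moser's stopping problem [Mos56]. This removes the loss in [GÖRT23]. Second, many copies of the construction share one final stage, which makes the success probability superpolynomially small.

## 2 Proof of Theorem 1

The theorem is trivial if $\mathrm{OPT}=0$, so assume $\mathrm{OPT}>0$. For an optimal cluster $A$, let $\mu_A$ be its centroid and $\mathrm{OPT}_A$ its cost. For $x\in A$, let $w(x)=\|x-\mu_A\|$. Define $r>0$ by
$$r^2=\frac{\alpha\,\mathrm{OPT}}{25\,\epsilon n}=\frac{\rho\,\mathrm{OPT}}{25s}.$$
The first two lemmas use standard arguments from [BBG09] and [ORSS06].

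**Lemma 1.** *Distinct optimal centroids are more than $5r$ apart.*

*Proof.* The average of $\|x-\mu_B\|^2-\|x-\mu_A\|^2$ over $x\in A$ is $\|\mu_A-\mu_B\|^2$. Hence some $\epsilon n$ points can be moved from $A$ to $B$ at an extra cost of at most $\epsilon n\|\mu_A-\mu_B\|^2$. This splits $A$ into two parts of size at least $\epsilon n$, so restoring the optimal partition takes at least $\epsilon n$ reassignments. By stability, the extra cost exceeds $\alpha\,\mathrm{OPT}$. ∎

The *core* of $A$ is $\{x\in A:w(x)\le r\}$. Let $K$ be the union of the cores. The number of points of $A$ outside its core is at most
$$\frac{\mathrm{OPT}_A}{r^2}\le\frac{25}{\rho}\cdot\frac{\mathrm{OPT}_A}{\mathrm{OPT}}\cdot|A|\le\frac{|A|}2.\tag{1}$$

**Lemma 2.** *If there is one center in each core, then one Lloyd iteration gives cost at most $\frac{49}9\mathrm{OPT}$.*

*Proof.* Suppose $x\in B$ is assigned to the center in the core of $A\ne B$. Then $\|x-\mu_A\|\le w(x)+2r$. So $5r\le\|\mu_A-\mu_B\|\le2w(x)+2r$, which gives $\|x-\mu_A\|\le\frac73w(x)$. The centroid of the cell serves the cell at least as well as $\mu_A$ does. ∎

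Define the *restricted process* by changing the candidate distributions of **GreedyAlg**. Candidates for the first center are uniform in $K$. Later candidates are drawn from the cores of uncovered clusters, with probability proportional to cost. Gains are still computed on all of $\mathcal X$. This process always places one center $c_A$ in the core of each cluster $A$. All expectations in this section refer to it.

*Round $i$*, for $1\le i<k$, is the choice of the $(i+1)$-th center. When $i$ centers have been chosen, define:

- $L_i(A)$, the distance from $\mu_A$ to the nearest center;
- $G_i$, the total cost of the uncovered cores;
- $B_i$, the total cost of all other points;
- $\Phi_i$, the total cost of the points outside the covered cores.

If $A$ is uncovered, then $L_i(A)\ge4r$. So each point of its core is at distance between $\frac34L_i(A)$ and $\frac54L_i(A)$ from the centers.

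**Lemma 3.** *For $1\le i<k$, we have $G_i\ge\frac9{50}(k-i)\rho\,\mathrm{OPT}$ and $G_i\le\Phi_i\le5G_i$. Moreover, $\Phi_i-\Phi_{i+1}$ is at least the gain of the center chosen in round $i$.*

*Proof.* Each of the $k-i$ uncovered cores has at least $s/2$ points, each of cost at least $9r^2$. This gives the first bound, and in particular $G_i\ge9\,\mathrm{OPT}$.

A point $x\in A$ outside the core costs at most $4w^2(x)$ if $A$ is covered, and at most $2w^2(x)+2L_i^2(A)$ otherwise. By (1),
$$\Phi_i-G_i\le4\,\mathrm{OPT}+\tfrac{32}9G_i\le4G_i.$$

Finally, a point of a covered core is within $2r$ of a center and at distance at least $3r$ from every candidate. It contributes nothing to the gain. ∎

Fix a cluster $A$ and write $L_i=L_i(A)$. For $j\ge0$, let $\lambda_j=2^jr$, and let $N_j$ be the set of points of $K$ within distance $\lambda_j$ of $\mu_A$. Put $n_j=|N_j|$, so that $n_0\ge|A|/2$. *Epoch $j$* consists of the rounds that start with $A$ uncovered and $4\lambda_j\le L_i<8\lambda_j$. Let $\Lambda=3+\ln k$.

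**Lemma 4.** *Given any history up to the start of epoch $j$, the expected sum of $p_i=n_j\lambda_j^2/G_i$ over the rounds of the epoch is at most $\Lambda$.*

*Proof.* During the epoch, each point of $N_j$ is at distance at least $3\lambda_j>2r$ from the centers. So it lies in an uncovered core, and $G_i\ge9n_j\lambda_j^2$. Since $N_j$ has diameter at most $2\lambda_j$, each of its points has gain at least $g=5n_j\lambda_j^2$. Choosing such a point ends the epoch.

Condition on the history before round $i$. Let $\theta$ be the probability that one of the last $\ell-1$ candidates has gain at least $g$. With probability at least $(1-\theta)p_i$, the first candidate lies in $N_j$ and is chosen. With probability at least $\theta$, the chosen center has gain at least $g\ge p_i\Phi_i$. Call the round *shrinking* if $\Phi_{i+1}\le(1-p_i)\Phi_i$. Then
$$p_i\le\Pr[\text{the epoch ends in round }i]+p_i\Pr[\text{round }i\text{ is shrinking}].\tag{2}$$

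Rounds with $p_i<1/k$ contribute at most 1 to the sum. We apply (2) to the other rounds. Its first term contributes at most 1 in expectation. In these rounds, $9n_j\lambda_j^2\le\Phi_i\le5kn_j\lambda_j^2$. Since $\Phi_i$ never increases, the values $p_i$ of the shrinking ones, apart from the last, sum to at most $\ln k$. The last contributes at most 1. ∎

**Lemma 5.** *Let $h_A=\mathbf E\big[\sum_i|A|L_i^2/G_i\big]$, where the sum is over the rounds that start with $A$ uncovered. Then $h_A=O(\ell\Lambda^2)$.*

*Proof.* In epoch $j$ we have $|A|L_i^2/G_i\le128(n_0/n_j)p_i$. By Lemma 4, it suffices to show that the expected sum of $n_0/n_j$ over the epochs that occur is $O(\ell\Lambda)$.

The indices with $n_{j+3}>2n_j$ contribute at most
$$2\sum_{j\ge0}\Big(\frac{n_0}{n_j}-\frac{n_0}{n_{j+3}}\Big)\le6.$$

For the other indices we use a potential. Let $\nu$ be the number of points of $K$ at distance strictly less than $L_i$ from $\mu_A$. The potential is $n_0/\nu\le1$ while $A$ is uncovered, and 2 afterwards. It never decreases.

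Consider the start of an epoch with $n_{j+3}\le2n_j$. At this time $\nu\le2n_j$. Put $Q=1024\,\ell\Lambda$. Among the $\nu$ points counted, let $P$ consist of the $\lfloor\nu/Q\rfloor$ farthest from $\mu_A$. Each has cost at most $256\lambda_j^2$. By Lemma 4, the expected number of candidates drawn from $P$ during the epoch is at most $256\,\ell\Lambda|P|/n_j\le\frac12$.

The center that ends the epoch is one of the $\nu$ points, and with probability at least $\frac12$ it is not in $P$. In that case either $A$ becomes covered, or this center and all of $P$ cease to be counted. Either way the potential grows by a factor of at least $1+1/Q$. Its expected increase during the epoch is therefore at least $n_0/(4Qn_j)$. The total increase is at most 2, so these epochs contribute at most $8Q$. ∎

*Proof (Proof of Theorem 1).* Fix a history of the restricted process, including its candidates. Its probability under **GreedyAlg** is at least its restricted probability times
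$$\Big(\frac{|K|}n\Big)^{\ell}\prod_{i=1}^{k-1}\Big(1+\frac{B_i}{G_i}\Big)^{-\ell}.$$
By (1) and Jensen's inequality, **GreedyAlg** places a center in every core with probability at least
$$\exp\Big(-\frac{50\ell}\rho-\ell\,\mathbf E\sum_i\frac{B_i}{G_i}\Big).\tag{3}$$

Let $Y=\sum_A|A|\,w^2(c_A)$. Bound $w^2(c_A)$ by the sum of $w^2(x)$ over all candidates $x$ ever drawn from $A$. This gives
$$\mathbf E[Y]\le\sum_A\Big(2\ell+\frac{25}{16}\ell h_A\Big)\mathrm{OPT}_A=O(\ell^2\Lambda^2)\,\mathrm{OPT},$$
where the term $2\ell$ accounts for the first center.

A covered cluster costs at most $\mathrm{OPT}_A+|A|w^2(c_A)$. Using (1) for the uncovered clusters,
$$B_i\le2\,\mathrm{OPT}+Y+\frac{50}\rho\sum_{A\text{ uncovered}}\frac{\mathrm{OPT}_A}{\mathrm{OPT}}\,|A|L_i^2(A).$$
By Lemma 3, $\sum_i1/G_i=O(\Lambda/(\rho\,\mathrm{OPT}))$ on every history. Together with Lemma 5, this gives $\mathbf E\sum_iB_i/G_i=O(\ell^2\Lambda^3/\rho)$. The theorem follows from (3) and Lemma 2. ∎

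## 3 Bad Instance

In this section we build the dataset used in both negative results. It contains many optimal clusters that consist of a heavy point $a$ and a light point $b$. We show that **GreedyAlg** chooses $b$ with constant probability, although $a$ is heavier by a factor of order $\ell^2\log^2k$.

**Parameters** Let
$$T=\Big\lfloor\frac{\ell\ln k}{200}\Big\rfloor,\qquad Z=T^5,\qquad J=\lceil\log_2\ln T\rceil.$$
Put $v_{J+1}=1$ and
$$v_t=Z^2\big\lceil2k^{2^{-t}/10}\big\rceil v_{t+1}\qquad(t=J,\dots,0).$$
For large $k$ we have $\ell\le T$ and $1+4^J\le T/2$. The assumption on $\ell$ gives $T=k^{o(1)}$ and $v_0\le k^{1/5+o(1)}$.

Section 4 chooses four integers: $1\le m\le k^{3/4}$, $0\le S\le k^{1/5}$, $\beta\ge\max(1,S)$ and $\rho\ge60$. They will satisfy
$$\eta:=(m\beta\rho)^{-1/2}\le1/100.$$
A last integer $M$ tends to infinity while everything else is fixed.

We describe the dataset by weighted *sites*. A site of weight $t$ stands for $\rho t$ coincident points, each of weight $1/\rho$. All costs below are weighted.

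**Gadgets** The origin $o$ has weight $M$. There are $m$ gadgets, lying in mutually orthogonal subspaces. Each gadget has orthonormal vectors $e_0,\dots,e_T,f_1,\dots,f_S$ and scales $R_0,\dots,R_T$. List the scales of the first gadget, then those of the second, and so on. The last scale in this list is $M$, and every other scale is the cube of the next.

With $\bar e=(e_1+\dots+e_T)/\sqrt T$, a gadget has the following sites.

| Site | Position | Weight |
|---|---|---|
| $a$ | $R_0e_0$ | $T^2\beta$ |
| $b$ | $a+\eta\bar e$ | $\beta$ |
| $z_i$, for $1\le i\le T$ | $a+R_ie_i+\eta\bar e/(i+1)$ | $T\beta$ |
| satellite $j$, for $1\le j\le S$ | $a-\bar e+2f_j$ | $1$ |

The sites $a$, $b$ and the satellites form the *hub* of the gadget. A satellite is at squared distance 5 from $a$, $5+2\eta+\eta^2$ from $b$, and 8 from any other satellite of the hub.

Put $z_0=o$, and let $\Gamma_i$ consist of the hub and $z_{i+1},\dots,z_T$. Its weight $W_i$ is at most $4T^2\beta$.

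**Lemma 6.** *Let $i\le T/2$. Suppose $z_0,\dots,z_i$ are centers and no site of $\Gamma_i$ is. Then the gains of the sites of $\Gamma_i$ do not depend on the other centers, and each is $(1+o(1))W_iR_i^2$ as $M\to\infty$. For large $M$, the largest gains in $\Gamma_i$, in strictly decreasing order, belong to*
$$b,\ z_{i+2},\ z_{i+3},\ \dots,\ z_T,$$
*and the remaining sites have strictly smaller gain.*

*Proof.* The nearest center to every site of $\Gamma_i$ is $z_i$, at distance $(1+o(1))R_i$. The diameter of $\Gamma_i$ is $O(R_{i+1})$. A site orthogonal to the gadget is closer to $o$ than to $\Gamma_i$. Hence the gain of $x\in\Gamma_i$ is the current cost of $\Gamma_i$ minus the cost of serving $\Gamma_i$ from $x$.

For $x\ne z_{i+1}$, the latter cost is
$$T\beta\,\|z_{i+1}-a\|^2-2T\beta R_{i+1}\langle x-a,e_{i+1}\rangle+O(R_{i+2}^2).$$
Since $R_{i+2}^2=o(R_{i+1})$, the order is determined by $\sqrt T\langle x-a,e_{i+1}\rangle$. This equals $\eta$ for $b$, $\eta/(j+1)$ for $z_j$, $0$ for $a$, and $-1$ for a satellite. For $x=z_{i+1}$ the cost is at least $(1-o(1))T^2\beta R_{i+1}^2$, so this site comes last. ∎

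**Decoys and fillers** Fix a gadget and an index $0\le i\le T/2$. For $0\le t\le J$, the *$t$-targets* are $b$ and the $4^t$ sites $z_{i+2},\dots,z_{i+1+4^t}$.

For this gadget and index we add $v_0$ *decoys*, divided into classes $0,\dots,J$. For each $t\le J$, exactly $v_t$ of them have class at least $t$. Each decoy has weight 1 and lies on a new coordinate axis. For a decoy of class $t$, the squared distance from $o$ is strictly below the gain of every $t$-target and strictly above the gain of every other site of $\Gamma_i$. Lemma 6 makes this possible.

Finally we add $F$ *fillers* of weight 1, each on a new axis at distance 3 from $o$. Once $o$ is a center, both the cost and the gain of an unchosen decoy or filler equal its squared distance from $o$.

The intended clusters are the $m$ pairs $\{a,b\}$ and the remaining single sites. We choose $F$ so that there are $k$ of them. Since $m(1+S+T+Tv_0)=o(k)$, we have $F\ge k/2$.

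**Lemma 7.** *For large $M$, we have $\mathrm{OPT}\le1/\rho$, and the intended partition is the only one of cost at most $2\,\mathrm{OPT}$. Moreover, any $k$ centers of which two lie within $\eta$ of the same site $a$ have cost at least 1.*

*Proof.* The intended partition costs at most $m\beta\eta^2=1/\rho$. Call the $k$ sites other than the $b$'s *main*. They have weight at least 1 and are at least $\sqrt5$ apart.

In a solution of cost at most $2/\rho$, every main site has a center within distance $\sqrt{2/\rho}<0.2$. This accounts for all $k$ centers. A point assigned to the center of another intended cluster is at distance more than 2 from it, and so costs more than $4/\rho$ by itself. Hence there is no such point.

For the last claim, the other $k-2$ centers cannot be within distance 1 of all the other $k-1$ main sites. ∎

Thus the dataset is $(2,\epsilon)$-approximation stable with $\epsilon n=1$, and its optimal clusters have at least $\rho\epsilon n$ points.

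**The course of the algorithm** The number of sites does not depend on $M$. So with probability $1-o(1)$ as $M\to\infty$, the first center is $o$, and every later candidate has a cost of the largest order in $M$ then present. We call such a run *orderly*.

An orderly run treats the gadgets one after another. Each gadget starts in phase 0. In *phase $i$*, the sites $z_0,\dots,z_i$ are centers, and the candidates come from $\Gamma_i$ and the decoys of index $i$, if there are any. The phase ends when a site of $\Gamma_i$ is chosen. There are two cases.

- The site is some $z_j$. Then $z_{i+1},\dots,z_{j-1}$ and the remaining decoys of index less than $j$ have costs of larger order than $R_j^2$. They are chosen next. Phase $j$ then starts with all its decoys unchosen.
- The site belongs to the hub. Then the cost of the hub is bounded independently of $M$. The remaining sites $z_j$ and decoys of the gadget are chosen next, and the gadget is finished. If the site is $b$, we say that the gadget is *trapped*.

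Each center chosen so far covers a new cluster, so the algorithm does not stop early. The *final stage* begins when all gadgets are finished. At that time each hub has one center, and no filler has been chosen.

Consider a step of phase $i$ with $u$ decoys left. In the limit $M\to\infty$, a candidate is any given decoy with probability $1/(u+1)$. With the remaining probability $1/(u+1)$, it is a site of $\Gamma_i$ drawn in proportion to weight. We do the calculations in the next two lemmas in this limit.

**Lemma 8.** *Given any history up to the start of a phase $i\le T/2$, the phase ends with $b$ with probability at least $1/(2T)$. Moreover, there is an event of probability at least $1-T^{-2}$, on which we call the phase* good*, with the following properties.*

1. *A good phase ends with $b$ or with some $z_j$.*
2. *Let the* jump *be $j-i$ if the phase is good and ends with $z_j$, and 0 otherwise. The expected jump is at most 3.*

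*Proof.* Until the phase ends, $u$ decreases by one in each step. For each $t\le J$ we exclude two events.

*(i) A site of $\Gamma_i$ that is not a $t$-target is chosen while $u>Zv_{t+1}$.* This requires a candidate from $\Gamma_i$ and no candidate of class at most $t$. Since $\ell\ge2$, the probability is at most
$$\sum_{u>Zv_{t+1}}\frac{\ell\,(v_{t+1}+1)}{(u+1)^2}\le\frac{2\ell}Z.$$

*(ii) A site of $\Gamma_i$ and a decoy of class less than $t$ are candidates in the same step while $u\le v_t/Z$.* Let $h$ be the number of remaining decoys of class less than $t$, and let $y=u-h$. We claim that
$$H=\frac h{(y+2)(u+1)},$$
set to zero when the phase ends, is a supermartingale. This is clear when $h=0$, so let $h\ge1$. A decoy of class at least $t$ is chosen only if none of the $h$ stronger decoys is a candidate. This has probability $q\le\big(\frac{y+1}{u+1}\big)^2$. The next value of $H$ therefore has expectation at most
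$$\frac1u\Big(\frac{qh}{y+1}+\frac{(1-q)(h-1)}{y+2}\Big)=\frac{h-1+q\frac{u+1}{y+1}}{u(y+2)}\le\frac{h-\frac h{u+1}}{u(y+2)}=H.$$
Initially $H\le1/v_t$. So at the step with $u$ decoys left, $\mathbf E[h/(u+1)]\le(u+2)/v_t$, where $h$ counts as zero if the phase has ended. The probability of (ii) is at most
$$\sum_{1\le u\le v_t/Z}\frac{\ell^2}{u+1}\cdot\frac{u+2}{v_t}\le\frac{2\ell^2}Z.$$

Call the phase *regular* if neither event occurs for any $t$. Let *window $t$* consist of the steps with $Zv_{t+1}<u\le v_t/Z$. By (ii), a regular phase ends as soon as a $t$-target is a candidate in window $t$. By (i), a regular phase that ends in or before window $t$ ends with a $t$-target.

The $t$-targets carry at least a fraction $4^t/(4T)$ of the weight of $\Gamma_i$. The sum of $1/(u+1)$ over window $t$ is at least $2^{-t}(\ln k)/10$. Hence
$$\Pr[\text{the phase is regular and outlasts window }t]\le\exp\Big(-\frac{2^t\ell\ln k}{40T}\Big)\le e^{-5\cdot2^t}.\tag{4}$$

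Call the phase *good* if it is regular and does not outlast window $J$. It fails to be good with probability at most $4(J+1)\ell^2/Z+T^{-5}\le T^{-2}$. By (4), the expected jump is at most
$$2+\sum_{t\ge1}(1+4^t)e^{-5\cdot2^{t-1}}\le3.$$

Finally, the phase ends with $b$ or $z_{i+2}$ with probability at least $1-T^{-2}-e^{-5}\ge0.9$. The weight of $b$ is $1/T$ times that of $z_{i+2}$. By concavity of $p\mapsto1-(1-p)^\ell$, in each step $b$ is a candidate with at least $1/T$ times the probability that $z_{i+2}$ is. Whenever $b$ is a candidate, it is chosen. So the phase ends with $b$ with probability at least $0.9/(T+1)\ge1/(2T)$. ∎

**Lemma 9.** *Given any history of the earlier gadgets, a gadget is trapped with probability more than $1/100$.*

*Proof.* Let $p$ be this probability and let $q=\lfloor T/24\rfloor$. Let $E_j$ be the event that the gadget enters a $j$-th phase, that this phase has index at most $T/2$, and that all its earlier phases were good. These events decrease with $j$. By Lemma 8,
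$$p\ge\frac1{2T}\sum_{j\le q}\Pr[E_j]\ge\frac{\Pr[E_q]}{50}.$$
Consider the $j$-th phases, for those $j<q$ for which $E_j$ holds. If $E_q$ fails, then one of them ends with $b$, or one of them is not good, or their jumps sum to more than $T/2$. By Lemma 8 and Markov's inequality,
$$1-\Pr[E_q]\le p+\frac q{T^2}+\frac{3q}{T/2}\le p+0.3.$$
Hence $p\ge0.7/51>1/100$. ∎

## 4 Proof of Theorems 2 and 3

Let $N$ be the number of trapped gadgets. By Lemma 9, in the limit $M\to\infty$ it stochastically dominates a binomial variable with parameters $m$ and $1/100$. We choose $M$ last, so the errors from passing to this limit and from runs that are not orderly can be made arbitrarily small.

*Proof (Proof of Theorem 2).* Take
$$m=T^3,\qquad S=100m^2\rho,\qquad\beta=mS,\qquad\text{so that}\quad\eta=10/S.$$
The integers $m$, $S$ and $\beta$ are all $k^{o(1)}$. Say that the run *fails* if both $a$ and $b$ are chosen in some gadget. A run that fails leaves a cluster uncovered. A run that does not fail covers every cluster, and in particular chooses every filler.

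We first show that failure is likely. Condition on an orderly history up to the final stage. From now on, let $u$ be the number of unchosen fillers. Each has cost and gain 9. The total cost of all other sites is at most $\Psi=24mT^2\beta=k^{o(1)}$.

A satellite of a trapped gadget has gain less than 9. So it is chosen only if no candidate is a filler, which has probability at most $(\Psi/9u)^2$. At most $m(S+2)$ steps choose a site that is not a filler. On every history, these probabilities over the steps with $u\ge\sqrt k$ therefore sum to at most
$$\Psi^2\Big(\frac2{\sqrt k}+\frac{m(S+2)}k\Big)\le1.$$
If $\xi$ satellites of trapped gadgets are chosen during these steps, it follows that $\mathbf E[2^\xi]\le e$. Hence $\Pr[\xi\ge S/2]\le e\,2^{-S/2}$.

Now consider the first step with exactly $u\ge\sqrt k$ unchosen fillers. Suppose that the run has not yet failed and has chosen fewer than $S/2$ satellites of trapped gadgets. In each trapped gadget, $a$ has cost $T^2\beta\eta^2=1/(T\rho)$. Its gain is at least $(S/2)\cdot2\eta=10$, which exceeds that of a filler. So the run fails in this step if one candidate is such a site and all the others are fillers. Since $\ell\Psi=o(u)$, this has probability at least
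$$\ell\cdot\frac{N/(T\rho)}{9u+\Psi}\Big(\frac{9u}{9u+\Psi}\Big)^{\ell-1}\ge\frac{\ell N}{10T\rho\,u}.$$
The sum of $1/u$ over $\sqrt k\le u\le F$ is at least $(\ln k)/3$, and $\ell\ln k\ge200T$. The conditional probability of not failing is thus at most $e^{-6N/\rho}+e\,2^{-S/2}$. Also,
$$\mathbf E\big[e^{-6N/\rho}\big]\le\Big(1-\frac{1-e^{-6/\rho}}{100}\Big)^m\le\exp\Big(-\frac{T^3}{20\rho}\Big).$$
We have $S\ge T^6$, and $T^3/\rho$ is bounded below by a positive constant. So for large $k$ and then large $M$, the run is orderly and fails with probability at least $1-\exp(-T^3/(40\rho))$.

It remains to show that Lloyd iterations do not repair such a run. Divide the sites into groups: each hub, each $z_i$, each decoy, and the origin together with the fillers. Every group contains a center. The groups have bounded diameters, and their mutual distances tend to infinity with $M$. By induction, each center stays in the convex hull of its group and serves only that group.

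Consider a hub in which both $a$ and $b$ were chosen. The dataset has $k+m$ sites, so at most $m$ satellites of this hub are unchosen. The first iteration assigns them to the center at $a$, which moves by at most
$$\frac{\sqrt5\,m}{T^2\beta}<\frac\eta{\sqrt5}.$$
The other centers of the hub do not move. They are at distance at least $\eta$ from $a$, and at least $\sqrt5+\eta/\sqrt5$ from every unchosen satellite. So no assignment in the hub changes, and two centers remain within $\eta$ of $a$ forever. By Lemma 7, the cost is always at least $1\ge\rho\cdot\mathrm{OPT}$. ∎

*Proof (Proof of Theorem 3).* Increasing $\rho$ only strengthens the statement, so let $\rho\ge T^2$ be an integer. Take $m=\lfloor k^{3/4}\rfloor$, $S=0$ and $\beta=1$. By Lemma 9 and a Chernoff bound, $N\ge m/200$ except with probability $e^{-m/800}+o(1)$. This is at most $e^{-\sqrt k}$ for large $k$ and $M$.

Suppose $N\ge m/200$. If both $a$ and $b$ are chosen in some gadget, then Lemma 7 gives cost at least $1\ge T^2\cdot\mathrm{OPT}$. Otherwise the sites $a$ of the trapped gadgets have total cost
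$$NT^2\beta\eta^2=\frac{NT^2}{m\rho}\ge\frac{T^2}{200}\,\mathrm{OPT}.$$
Since $T=\Theta(\ell\log k)$, the theorem follows. ∎
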